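# Checking the Convergence of Stochastic Interpolants: Sharp Limits on Estimating the Minimum of the Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

The velocity of a stochastic interpolant minimizes a quadratic objective whose minimum value is unknown. We determine, up to constants, how accurately this value can be estimated from $n$ samples of the target. The same rates govern the estimation of the excess loss of a fixed velocity field of linear growth. The base is Gaussian, the interpolant is trigonometric or straight, and the target lives on the unit cube in fixed dimension $d$.

For targets with $s\in[0,1]$ derivatives in $L^1$, the minimax rate is $(n\log n)^{-(s+1)/(s+d)}+n^{-1/2}$. When $d>s+2$, there are models for which no diagnostic can tell an excess loss of this order from one that is larger by any prescribed constant factor. For $s$-Hölder targets bounded away from zero, with any $s>0$, the rate is
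$$n^{-1/2}+\max_{p=2,3,\dots}n^{-\frac{p(1+ps)}{(p-1)d+2ps}}.$$
In every dimension $d\ge3$ this rate has infinitely many phase transitions in $s$, whereas the classical rate for quadratic functionals has one.

## 1 Introduction

Albergo & Vanden-Eijnden (2023) build a normalizing flow from a base density $\rho_0$ to a target density $\rho_1$ out of the process
$$x_t=a_tx_0+b_tx_1,\qquad x_0\sim\rho_0,\quad x_1\sim\rho_1\ \text{ independent}.\tag{1}$$
Its velocity $v_t(x)=\mathbb E[\dot x_t\mid x_t=x]$ minimizes
$$G(\hat v)=\mathbb E\big[|\hat v_t(x_t)|^2-2\dot x_t\cdot\hat v_t(x_t)\big],$$
where $t$ is uniform on $[0,1]$. The quality of a model $\hat v$ is measured by its *excess loss*
$$H(\hat v)=G(\hat v)-G(v)=\mathbb E|\hat v_t(x_t)-v_t(x_t)|^2.\tag{2}$$
They prove that a $\hat K$-Lipschitz model generates a density within squared Wasserstein distance $e^{1+2\hat K}H(\hat v)$ of the target.

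To use this guarantee one has to know $H(\hat v)$. Held-out samples give $G(\hat v)$ to accuracy $n^{-1/2}$, so the difficulty lies in $G(v)$. That number is of interest in itself: $-G(v)=H(0)$ is the kinetic energy of the flow, which they reduce in order to approach optimal transport. To monitor training they track $\tilde G(\hat v)=G(\hat v)+\mathbb E|\hat v_t(x_t)|^2$, and they point out that its vanishing is necessary but not sufficient for convergence.

We ask how far this diagnostic can be improved by any procedure. For a Gaussian base, the two standard interpolants, and targets on the unit cube, our **main contributions** are as follows.

- We find the minimax rate for estimating $G(v)$, or $H(\hat v)$ for a fixed model of linear growth, when the target has $s\in[0,1]$ derivatives in $L^1$ (Proposition 2). For arbitrary densities in dimension $d\geq3$, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-d}/\log(1/\varepsilon))$ samples.
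- When $d>s+2$, we show that the obstruction persists for nearly optimal models, even if the excess loss is only wanted up to a constant factor (Proposition 3).
- We find the minimax rate for Hölder targets bounded away from zero, at every smoothness (Proposition 4). For $d\ge3$, the order of the hardest term in the Taylor expansion of $G(v)$ tends to infinity as the smoothness decreases.

### 1.1 Related works

**The optimal loss.** Xu et al. (2025) propose estimators of the optimal diffusion loss and use them to diagnose training. Shaul et al. (2023) study the kinetic energy of Gaussian paths for finite datasets. Mena et al. (2025) and Balakrishnan (2026) treat the estimation of the velocity or of the transport map. We know of no earlier minimax rate for the minimum of the objective. Its link with mutual information comes from Guo et al. (2005), and was used for diffusion models by Kong et al. (2023).

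**Entropy estimation.** The gain of a factor $\log n$ in sample size was found for discrete entropy by Valiant & Valiant (2011). Jiao et al. (2015) and Wu & Yang (2016) obtained sharp rates by polynomial approximation and moment matching, a method going back to Lepski et al. (1999). Proposition 2 follows this strategy.

The closest results are those of Han et al. (2020), who obtain $(n\log n)^{-s/(s+d)}+n^{-1/2}$ for differential entropy over Lipschitz balls, and Goldfeld et al. (2020), who obtain $n^{-1/2}$ for the entropy after Gaussian smoothing at a fixed scale. Our functional integrates over all scales. Lower bounds at a single scale do not transfer to it, since different scales could cancel. We exclude cancellation by using priors that are comparable in a higher-order convex order (Denuit et al., 1998). Related lower bounds concern Wasserstein distances (Niles-Weed & Rigollet, 2022) and tolerant testing of discrete laws (Canonne et al., 2022).

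**Smooth functionals.** For $\int f^2$ and $\int f^3$ over $s$-Hölder densities, the rate is $n^{-4s/(4s+d)}+n^{-1/2}$, with a single transition at $s=d/4$ (Bickel & Ritov, 1988; Birgé & Massart, 1995; Kerkyacharian & Picard, 1996; Tchetgen et al., 2008). From this literature and Robins et al. (2008) we borrow the idea of expanding around a pilot estimate and truncating the terms at several resolutions. The new feature of Proposition 4 is that terms of arbitrarily high order set the rate.

### 1.2 Notations and assumptions

The base is $\rho_0=N(0,\mathrm{Id})$. The pair $(a_t,b_t)$ is either $(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$ or $(1-t,t)$. In both cases $w=a_t\dot b_t-\dot a_tb_t$ is constant, equal to $\pi/2$ or $1$.

The target $f=\rho_1$ vanishes outside $\Omega=[0,1]^d$, and we write $H_f$ for (2). We fix $M\geq2$, large enough in terms of $d$, and consider two classes of densities:
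$$\mathcal N^s=\big\{f:\ \|f(\cdot+z)-f\|_{L^1(\mathbb R^d)}\le M|z|^s\ \text{ for all }z\neq0\big\},\qquad 0\le s\le1,$$
$$\mathcal H^s=\big\{f:\ f\ge1/M\text{ on }\Omega,\ \ \|f\|_{C^s(\Omega)}\le M\big\},\qquad s>0.$$
Here $\|\cdot\|_{C^s}$ is the usual Hölder norm. The class $\mathcal N^0$ contains every density on $\Omega$.

Given a Borel field $\hat v$ with $|\hat v_t(x)|\le C(1+|x|)$, let
$$\mathcal R_n(\mathcal F)=\inf_{\hat H}\ \sup_{f\in\mathcal F}\ \mathbb E\,|\hat H-H_f(\hat v)|.$$
The infimum is over all estimators, possibly randomized, based on $n$ independent samples of $f$. The field $\hat v$ is known and does not depend on these samples. Taking $\hat v=0$ gives the problem of estimating $G(v)$.

Constants may depend on $d,s,M,\hat v$, but not on $n$ or $f$. We write $\gamma_\sigma$ for the density of $N(0,\sigma^2\mathrm{Id})$, $f_\sigma=f*\gamma_\sigma$, and $\Phi(x)=x\log x$.

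## 2 The Minimum of the Objective and Its Estimation

Let $\mathcal I_\sigma(f)$ be the mutual information between $x_1$ and $x_1+\sigma x_0$. Let $\ell_{\hat v}(x)=\mathbb E[|\hat v_t(x_t)-\dot x_t|^2\mid x_1=x]$ be the loss on the data point $x$. We start from a direct consequence of the formula of Guo et al. (2005).

**Proposition 1.** *For every density $f$ on $\Omega$ and every Borel field $\hat v$,*
$$H_f(\hat v)=\int\ell_{\hat v}f\,dx-w\int_0^\infty\mathcal I_\sigma(f)\,d\sigma.\tag{3}$$

The proof is in Appendix A. We also show there that all of (3) can be estimated at rate $n^{-1/2}$, apart from a multiple of
$$S(f)=\int_0^1\mathrm{Ent}_\sigma(f)\,d\sigma,\qquad \mathrm{Ent}_\sigma(f)=-\int\Phi(f_\sigma)\,dy.\tag{4}$$

### 2.1 Targets that may vanish

**Proposition 2.** *For $d\ge1$ and $0\le s\le1$,*
$$\mathcal R_n(\mathcal N^s)\asymp(n\log n)^{-\frac{s+1}{s+d}}+n^{-1/2}.$$

The upper bound is proven in Appendix B and the lower bound in Appendix E.

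The rate has a simple interpretation. Features of width $h$ can carry mass $h^s$. They mainly affect the scales $\sigma\lesssim h$ in (4), so they contribute $h^{1+s}$. They become invisible when a cell of width $h$ receives about $1/\log n$ samples on average, that is, when $nh^{s+d}\approx1/\log n$.

### 2.2 Limits of convergence diagnostics

A diagnostic need not estimate $H$ precisely. It would be enough to accept good models and reject those that are much worse. This task meets the same obstruction.

**Proposition 3.** *Let $0\le s\le1$, $d>s+2$ and $A>1$. There are $c>0$, numbers $\varepsilon_n\ge c(n\log n)^{-(s+1)/(s+d)}$, and fields $\hat v^n$, each the exact velocity of a $C^\infty$ density on $\Omega$, with the following property. Every sequence of tests based on $n$ samples satisfies*
$$\liminf_{n\to\infty}\Bigg[\sup_{\substack{f\in\mathcal N^s\\H_f(\hat v^n)\le\varepsilon_n}}\mathbb P_f(\text{reject})+\sup_{\substack{f\in\mathcal N^s\\H_f(\hat v^n)\ge A\varepsilon_n}}\mathbb P_f(\text{accept})\Bigg]\ge1.$$

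The proof is in Appendix E. The value $1$ is what a coin toss achieves. The tests may use complete knowledge of $\hat v^n$, so they include every rule based on held-out values of $G$ or $\tilde G$.

### 2.3 Targets bounded away from zero

**Proposition 4.** *For $d\ge1$ and $s>0$,*
$$\mathcal R_n(\mathcal H^s)\asymp n^{-1/2}+\max_{p=2,3,\dots}n^{-e_p},\qquad e_p=\frac{p(1+ps)}{(p-1)d+2ps}.$$

The upper bound is proven in Appendix C and the lower bound in Appendix F. The formula has two consequences.

- **The parametric regime.** We have $e_p\ge\frac12$ exactly when $s\ge\frac d{2p}-\frac1{p-1}$. For $d\le2$ the rate is therefore always $n^{-1/2}$. For $d\geq3$ it is $n^{-1/2}$ exactly when $s$ is at least the following threshold.

| $d$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|
| threshold | $1/20$ | $1/6$ | $1/3$ | $d/4-1$ |

- **Infinitely many transitions.** The difference $e_{p+1}-e_p$ has the sign of
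$$2p(p+1)s^2+(p^2-p-1)ds-d.$$
The positive root $s_p$ of this polynomial decreases strictly to $0$ as $p$ grows. With $s_1=\infty$, the smallest exponent is $e_p$ on the interval $[s_p,s_{p-1}]$. For $d\ge3$, all but finitely many of these intervals lie below the parametric threshold.

Here is the intuition for $e_p$. Perturb a flat density by independent bumps of width $h$ and height of order $\delta=h^s$. Compare two laws for the heights whose moments first differ at order $p$. They cannot be reliably distinguished while $h^{-d}(nh^d\delta^2)^p\lesssim1$, and they give values of $S$ that differ by $h\delta^p$.

Raising $p$ costs a factor $\delta$, but it allows wider bumps to be hidden. The factor $h$, which comes from the integral over time and is absent for $\int f^p$, rewards that width. When $s$ is small the reward outweighs the cost.

## 3 Discussion, Challenges, and Future Work

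The diagnostic $\tilde G$ is linear in the target, which makes it easy to estimate. Proposition 3 shows that a diagnostic which is both necessary and sufficient, up to a constant tolerance, suffers from the curse of dimensionality on $\mathcal N^s$. Proposition 4 quantifies how much positivity and smoothness help in estimating the excess loss.

These are worst-case statements in fixed dimension. We do not track the dependence of the constants on $d$, and we make no claim that our estimators are computationally efficient. Two cases are not treated: targets that may vanish and have more than one derivative, and bases that are themselves known only through samples.

## A Proof of Proposition 1 and Reduction to $S$

**Proof of Proposition 1.** Since $v$ is a conditional expectation,
$$H_f(\hat v)=\int\ell_{\hat v}f-\mathbb E|\dot x_t-v_t(x_t)|^2.$$
Eliminating $x_0$ with (1) gives $\dot x_t-v_t(x_t)=(w/a_t)(x_1-\mathbb E[x_1\mid x_t])$. Put $\mathrm{mmse}(\sigma)=\mathbb E|x_1-\mathbb E[x_1\mid x_1+\sigma x_0]|^2$. The substitution $\sigma=a_t/b_t$, for which $\dot\sigma=-w/b_t^2$, yields
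$$\mathbb E|\dot x_t-v_t(x_t)|^2=w\int_0^\infty\mathrm{mmse}(\sigma)\,\sigma^{-2}d\sigma.$$
The formula of Guo et al. (2005) reads $\mathcal I_\sigma=\int_\sigma^\infty\mathrm{mmse}(\tau)\tau^{-3}d\tau$. Integrating it in $\sigma$ proves (3). $\square$

For any probability measure on $\Omega$,
$$0\le\mathcal I_\sigma=\mathrm{Ent}_\sigma-\tfrac d2\log(2\pi e\sigma^2)\le\tfrac d2\log(1+\sigma^{-2}).$$
In particular $|S|\le C$.

We record some bounds on the Gaussian kernel for $\sigma\le1$. Let
$$D=\mathrm{dist}(y,\Omega)/\sigma,\qquad B_\sigma(y)=\sup_{x\in\Omega}\gamma_\sigma(y-x)=\gamma_\sigma(0)e^{-D^2/2},\qquad u_\sigma=\mathbf 1_\Omega*\gamma_\sigma.$$
Then, for every $m\geq0$,
$$ce^{-(D+1)^2/2}\le u_\sigma\le e^{-D^2/2},\qquad\int B_\sigma\,dy\le C\sigma^{-d},\qquad\int e^{mD}u_\sigma\,dy\le C_m.\tag{A.1}$$
For the lower bound, integrate over the points of $\Omega$ within distance $\sigma$ of the point nearest to $y$. For the upper bound, enclose $\Omega$ in a half-space. The integral bounds follow from $D\ge\mathrm{dist}(y,\Omega)$.

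The next lemma uses the $\chi^2$ argument of Goldfeld et al. (2020).

**Lemma A.1.** *Let $\mu$ be a probability measure on $\Omega$. Let $\nu$ be a random probability measure on $\Omega$ such that, for some $\epsilon\le1$ and all $g\in L^2(\mu)$,*
$$\mathbb E\Big(\int g\,d(\nu-\mu)\Big)^2\le\epsilon^2\int g^2d\mu.\tag{A.2}$$
*Then*
$$\mathbb E|\mathcal I_\sigma(\nu)-\mathcal I_\sigma(\mu)|\le\begin{cases}C\epsilon\,\sigma^{-2},&\sigma\ge1,\\ C\epsilon\log(2/\sigma)+C\epsilon^2\sigma^{-d},&\sigma\le1.\end{cases}$$

*Proof.* Let $K(x)$ and $X(x)$ be the Kullback–Leibler and $\chi^2$ divergences of $\gamma_\sigma(\cdot-x)$ from $\mu_\sigma$. Then $0\le K\le\log(1+X)$ and
$$\mathcal I_\sigma(\nu)-\mathcal I_\sigma(\mu)=\int K\,d(\nu-\mu)-\mathrm{KL}(\nu_\sigma\|\mu_\sigma).$$
Bound the last term by $\chi^2(\nu_\sigma\|\mu_\sigma)$ and apply (A.2) to $g=\gamma_\sigma(y-\cdot)-\mu_\sigma(y)$ for each $y$. The expected error is then at most $\epsilon\|K\|_{L^2(\mu)}+\epsilon^2\int X\,d\mu$.

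For $\sigma\ge1$, convexity of $\chi^2$ gives $X\le e^{d/\sigma^2}-1\le C\sigma^{-2}$. For $\sigma\le1$, we have $\int X\,d\mu\le\int B_\sigma\le C\sigma^{-d}$. Jensen's inequality for the concave function $\log^2(e+x)$ then bounds $\|K\|_{L^2(\mu)}$ by $C\log(2/\sigma)$. $\square$

**Reduction to $S$.** The empirical measure satisfies (A.2) with $\epsilon=n^{-1/2}$. If $\hat v$ has linear growth, $\ell_{\hat v}$ is bounded on $\Omega$. So both $\int\ell_{\hat v}f$ and $\int_1^\infty\mathcal I_\sigma(f)d\sigma$ can be estimated with error $O(n^{-1/2})$. By (3), $\mathcal R_n$ and $w$ times the minimax risk for $S$ differ by $O(n^{-1/2})$.

**The lower bound $n^{-1/2}$.** Gaussian convolution is injective, so $\mathcal I_\sigma$ is strictly concave and $f\mapsto H_f(\hat v)$ is strictly convex. Take two distinct members $f^0,f^1$ of either class, and let $f^\lambda=(1-\lambda)f^0+\lambda f^1$.

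The function $\lambda\mapsto H_{f^\lambda}(\hat v)$ is not constant on $[\frac13,\frac23]$. Hence this interval contains $\lambda,\lambda'$ with $|\lambda-\lambda'|\le n^{-1/2}/10$ whose values differ by at least $cn^{-1/2}$. Since $\chi^2(f^\lambda\|f^{\lambda'})\le6(\lambda-\lambda')^2$, Le Cam's two-point bound gives $\mathcal R_n\ge cn^{-1/2}$.

It remains to prove upper bounds for $S$, and lower bounds for $S$ when the claimed rate is slower than $n^{-1/2}$.

## B Proof of the Upper Bound in Proposition 2

**Small scales.** Let $Z,Z'$ be independent standard Gaussians and put $\Delta=f(y+\tau Z)-f(y+\tau Z')$. Then $\tau\nabla f_\tau(y)=\mathbb E[\Delta Z]$, so Cauchy–Schwarz gives
$$\tau^2|\nabla f_\tau(y)|^2\le2f_\tau(y)\,\mathbb E\big[|\Delta||Z|^2\big].$$
For $f\in\mathcal N^s$ this implies $\tau^2\int|\nabla f_\tau|^2/f_\tau\le C\tau^s$. De Bruijn's identity $\partial_\tau\mathrm{Ent}_\tau=\tau\int|\nabla f_\tau|^2/f_\tau$ now gives, for $h\le1$,
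$$\Big|S(f)-\int_0^1\mathrm{Ent}_{\sigma\vee h}(f)\,d\sigma\Big|=\int_0^h\tau\,\partial_\tau\mathrm{Ent}_\tau\,d\tau\le Ch^{1+s}.\tag{B.1}$$

If $d\le s+2$, take $h=n^{-1/(s+d)}$ and replace $f$ by the empirical measure in $\mathrm{Ent}_{\sigma\vee h}$. Lemma A.1 and (B.1) give an error $O(n^{-1/2})$. From now on $d>s+2$.

**Lemma B.1.** *For every integer $L\ge1$ there is $T:\{0,1,\dots\}\to\mathbb R$ such that*
$$|T(N+1)-T(N)|\le C\big(2^L+\log(1+N)\big),$$
*and $|\mathbb E\,T(N)-\Phi(\lambda)|\le1/L$ whenever $N\sim\mathrm{Poisson}(\lambda)$ with $\lambda\ge0$.*

*Proof.* The function
$$\lambda\mapsto\int_0^\infty\big(e^{-t\lambda}-1+t\lambda\mathbf 1_{t\le1}\big)t^{-2}dt$$
is continuous, vanishes at $0$, and has second derivative $1/\lambda$. It therefore equals $\Phi(\lambda)+c_*\lambda$ for a constant $c_*$.

The part $t\le1$ is the expectation of $T_0(N)=\int_0^1((1-t)^N-1+tN)t^{-2}dt$. The increments of $T_0$ are the harmonic numbers. This is essentially the digamma estimator discussed by Grassberger (2003).

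For the part $t\ge1$ we use the Laguerre polynomials $\mathcal L_k(\lambda)=\sum_j\binom kj(-\lambda)^j/j!$. For $\lambda,t\geq0$ they satisfy (Szegő, 1975)
$$|\mathcal L_k(\lambda)|\le e^{\lambda/2},\qquad e^{-t\lambda}=\sum_{k\geq0}\frac{t^k}{(1+t)^{k+1}}\mathcal L_k(\lambda).$$
So this part equals
$$-1+e^{-\lambda}\int_0^\infty\frac{e^{-t\lambda}}{(1+t)^2}dt=-1+\sum_{k\ge0}\frac{e^{-\lambda}\mathcal L_k(\lambda)}{(k+1)(k+2)}.$$
The terms with $k\ge L$ sum to at most $1/L$ in absolute value. Moreover $e^{-\lambda}\mathcal L_k(\lambda)=\mathbb E[(-1)^N\binom kN]$. We can thus take
$$T(N)=T_0(N)-c_*N-1+\sum_{k<L}\frac{(-1)^N\binom kN}{(k+1)(k+2)}.\qquad\square$$

**The estimator.** Let $h=(n\log n)^{-1/(s+d)}$ and $L=\lceil\eta\log_2n\rceil$, where $0<\eta<\frac12-\frac{s+1}{s+d}$. We may assume that the number of samples is Poisson with mean $n'=n/2$. Indeed, returning $0$ when that number exceeds $n$ adds an exponentially small error.

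Give each sample $X_i$ an independent uniform mark $U_i\in[0,1]$. For $\sigma\in[h,1]$, write $B=B_\sigma(y)$ and set
$$N_y=\#\{i:\ U_iB\le\gamma_\sigma(y-X_i)\},\qquad\widehat{\mathrm{Ent}}_\sigma=-\int\frac B{n'}\Big(T(N_y)+N_y\log\frac B{n'}\Big)dy.$$
The count $N_y$ is Poisson with mean $\lambda_y=n'f_\sigma(y)/B$, and $\Phi(f_\sigma)=\frac B{n'}\big(\Phi(\lambda_y)+\lambda_y\log\frac B{n'}\big)$. By Lemma B.1 and (A.1), the bias is at most $C\sigma^{-d}/(nL)$.

The Poisson Poincaré inequality bounds the variance by $n'$ times the mean squared change caused by adding one independent marked sample $(x,U)$ (Last & Penrose, 2017, Chapter 18). Given $x$, this sample increases $N_y$ with probability $\gamma_\sigma(y-x)/B$. By Minkowski's inequality, the root mean squared change is at most
$$\frac Cn\int\sqrt{B\,\gamma_\sigma(y-x)}\,\big(2^L+\log n+|\log B|\big)dy\le\frac Cn\big(2^L+\log n\big).$$
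Here we used $\lambda_y\le n$ and $\gamma_\sigma(y-x)\le B\le\gamma_\sigma(0)$. The standard deviation is therefore $O(n^{\eta-1/2})$.

By (B.1), the estimator $\int_0^1\widehat{\mathrm{Ent}}_{\sigma\vee h}\,d\sigma$ of $S(f)$ has expected error at most
$$C\Big(h^{1+s}+\frac{h^{1-d}}{n\log n}+n^{\eta-1/2}\Big)\le C(n\log n)^{-\frac{s+1}{s+d}}.\qquad\square$$

## C Proof of the Upper Bound in Proposition 4

**Expansion around a pilot.** Split the sample into $K+1$ blocks of equal size, where the constant $K$ is chosen below. From the first block, construct $\hat f\in\mathcal H^s$ such that
$$\mathbb E\|\hat f-f\|_\infty^m\le C_mn^{-\alpha m}\quad\text{for all }m\geq1,$$
with $\alpha=\alpha(d,s)>0$. A histogram with about $n^{1/8}$ cells satisfies this bound, and so does a nearest point to it in $\mathcal H^s$ for the sup norm. We condition on $\hat f$ and put $g=f-\hat f$, so that $\|g\|_{C^s}\le2M$.

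Since $f_\sigma/\hat f_\sigma\in[M^{-2},M^2]$ and $\int g=0$, Taylor's formula gives
$$S(\hat f)-S(f)=\int_0^1\!\!\int g_\sigma\log\hat f_\sigma\,dy\,d\sigma+\sum_{m=2}^K\frac{(-1)^m}{m(m-1)}\int_0^1\!\!\int\hat f_\sigma\Big(\frac{g_\sigma}{\hat f_\sigma}\Big)^mdy\,d\sigma+O(\|g\|_\infty^{K+1}).$$
Choose $K$ with $\alpha K\ge\frac12$, so that the remainder is negligible.

By (A.1), $|\log\hat f_\sigma|\le C(1+D^2)$. Hence $\gamma_\sigma*\log\hat f_\sigma$ is bounded on $\Omega$, uniformly in $\sigma\le1$, and a sample mean estimates the linear term with error $O(n^{-1/2})$. It remains to treat the term of a fixed order $m\in\{2,\dots,K\}$.

**Decomposition into scales.** Let $P_j$ be the orthogonal projection in $L^2(\Omega)$ onto functions that are polynomials of degree at most $\lceil s\rceil$ on each dyadic cube of side $2^{-j}$. Put $P_{-1}=0$. We use the standard bounds
$$\|g-P_jg\|_\infty\le C2^{-js},\qquad\|P_jk\|_2\le C2^{jd/2}\|k\|_1.$$
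For $J\ge0$ and $\sigma\in(2^{-J-1},2^{-J}]$, set $Q_j=P_j-P_{j-1}$ for $0\le j<J$, and $Q_J=\mathrm{Id}-P_{J-1}$. These orthogonal projections sum to the identity. Define
$$k_{\sigma,y}(x)=\frac{\gamma_\sigma(y-x)}{\hat f_\sigma(y)}\quad(x\in\Omega),\qquad q_j(\sigma,y)=\langle Q_jk_{\sigma,y},g\rangle.$$
Then $g_\sigma/\hat f_\sigma=\sum_{j\le J}q_j$.

We have $\|k_{\sigma,y}\|_1\le M$, and (A.1) gives $\|k_{\sigma,y}\|_\infty\le C2^{Jd}e^D$. Therefore, for all $j\le J$,
$$|q_j|\le C2^{-js},\qquad\|Q_jk_{\sigma,y}\|_2^2\le C2^{jd}e^D.\tag{C.1}$$
The term of order $m$ is a constant times the sum, over $J\ge0$ and $\mathbf j\in\{0,\dots,J\}^m$, of
$$T_{J,\mathbf j}=\int_{2^{-J-1}}^{2^{-J}}\!\int\hat f_\sigma\prod_{i=1}^mq_{j_i}\,dy\,d\sigma.$$
By (C.1), $|T_{J,\mathbf j}|\le Cb$, where $b=2^{-J-s\sum_ij_i}$.

**Estimating one piece.** Let $\hat T_{J,\mathbf j}$ be obtained by replacing $f$ in the $i$th factor with the empirical measure of the $i$th remaining block. That factor becomes $q_{j_i}+\xi_i$. The $\xi_i$ are independent and centered, and $\mathbb E\xi_i^2\le C2^{j_id}e^D/n$ by (C.1).

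Expanding the product gives $\hat T_{J,\mathbf j}-T_{J,\mathbf j}=\sum_VE_V$. Here $V$ ranges over the nonempty subsets of $\{1,\dots,m\}$, and $E_V$ has the factors $\xi_i$ for $i\in V$ and $q_{j_i}$ for $i\notin V$. Write
$$p=|V|,\qquad l=\sum_{i\in V}j_i,\qquad j_*=\max_{i\in V}j_i.$$
We claim that
$$(\mathbb EE_V^2)^{1/2}\le C\omega_V,\qquad\omega_V=2^{-J}\,n^{-p/2}\,2^{d(l-j_*)/2}\,2^{-s\sum_{i\notin V}j_i}.\tag{C.2}$$

To see this, fix $\sigma$ and an index $i_*\in V$ attaining $j_*$. Let $W(y)$ be the product of the other $m-1$ factors, and condition on their blocks. Then $\int\hat f_\sigma W\xi_{i_*}dy$ is the centered sample mean of the function $Q_{j_*}(W*\gamma_\sigma)$. Its variance is at most
$$\frac Cn\|W*\gamma_\sigma\|_{L^2(\Omega)}^2\le\frac Cn\int W^2u_\sigma\,dy.$$
Now take the expectation of $W^2$, using independence and (C.1). The powers of $e^D$ are absorbed by (A.1). Minkowski's inequality in $\sigma$ then gives (C.2).

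**Keeping or discarding each piece.** Estimate $T_{J,\mathbf j}$ by $\hat T_{J,\mathbf j}$ if $\max_V\omega_V\le b$, and by $0$ otherwise. In either case the expected error is at most
$$C\min\big(b,\max_V\omega_V\big)\le C\sum_V\min(b,\omega_V).$$

Fix $V$ and sum over $(J,\mathbf j)$. The indices outside $V$ contribute a bounded factor because $s>0$. The sum of $2^{-J}$ over $J\ge j_*$ is $2^{1-j_*}$. What remains is
$$\sum_{(j_i)_{i\in V}}2^{-j_*}\min\big(2^{-sl},\ n^{-p/2}2^{d(l-j_*)/2}\big).$$
Write $j_*=l/p+z$ with $z\ge0$. Each summand is at most $2^{-z}$ times the same expression with $j_*$ replaced by $l/p$. For given $l$, at most $C(1+Z)^p$ tuples have $z\le Z$, since all their entries lie within $pZ$ of $l/p$. The sum is therefore at most
$$C\sum_{l\ge0}\min\Big(2^{-(1+ps)l/p},\ n^{-p/2}\,2^{(\frac{(p-1)d}2-1)l/p}\Big).$$

There are three cases.

- If $p=1$, the sum is $O(n^{-1/2})$.
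- If $p\ge2$ and $(p-1)d\le2$, it is $O(n^{-1}\log n)$.
- Otherwise, the first sequence decreases geometrically and the second increases geometrically. They cross at $2^{l/p}=n^{p/((p-1)d+2ps)}$, so the sum is $O(n^{-e_p})$.

There are finitely many choices of $m$ and $V$. Hence the series defining the estimator converges in $L^1$, and its error has the claimed order. $\square$

## D Pairs of Random Targets

All the remaining lower bounds come from one construction.

**Two laws for a coefficient.** Let $\mathcal X\subset[0,\infty)$ consist of $q+1\ge3$ points, including $0$. Call its largest point $\theta_{\max}$. Expand
$$\prod_{x\in\mathcal X}\frac1{z+x}=\sum_{x\in\mathcal X}\frac{c_x}{z+x}.$$
Comparing the two sides as $z\to\infty$ shows that $\sum_xc_xx^l=0$ for $0\le l<q$. Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $\sum_xc_x\delta_x$, normalized to be probability measures.

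These laws have the same moments of order less than $q$, and in particular the same mean $\bar\theta$. We also have $\nu_+(\{0\})>0$. Finally,
$$R(z):=(\mathbb E_+-\mathbb E_-)\frac1{z+\theta}$$
is a positive multiple of $\prod_x(z+x)^{-1}$.

The representation $\Phi(x)=\int_0^\infty\big(\frac x{1+z}-1+\frac z{x+z}\big)dz$ gives, for $a,Y>0$,
$$(\mathbb E_+-\mathbb E_-)\Phi(Y+a\theta)=a\,\Psi(Y/a),\qquad\Psi(r):=\int_0^\infty zR(r+z)\,dz.\tag{D.1}$$
Like $R$, the function $\Psi$ is positive, decreasing and convex. Its positivity is what prevents cancellation between scales.

**The targets.** Partition $\Omega'=[0,\frac12]^d$ into cubes $C_k$ of side $h$, where $1/(2h)$ is an integer. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$, and let $\psi_k$ be its rescaling to $C_k$, with the same height. Given a density $f^0$ on $\Omega$, set
$$f^\theta=\beta f^0+\delta\sum_k\theta_k\psi_k,\qquad\delta=c_0h^s,\qquad\beta=1-\delta\bar\theta\sum_k\int\psi_k.$$
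Under $\mathbb P_\pm$ the $\theta_k$ are independent with law $\nu_\pm$.

In our applications $\bar\theta\le C$, $\theta_{\max}=O(\log^2n)$, and $h$ lies between two negative powers of $n$. We take $c_0\leq1$ small enough that $\beta\ge\frac12$. The mean $\bar f=\mathbb E_\pm f^\theta$ is a probability density. The random target is $\tilde f^\theta=f^\theta/\int f^\theta$. We use (4) to define $S$ on unnormalized functions as well.

**Lemma D.1.** *Let $m_0=\sup\{f^0_\sigma(y):\sigma\le h,\ y\in\Omega'\}$. Then*
$$\Gamma:=\mathbb E_-S(f^\theta)-\mathbb E_+S(f^\theta)\ge c\,h\delta\,\Psi\big(C(1+m_0/\delta)\big),\tag{D.2}$$
*where $c,C$ depend only on $d$, $\psi$ and the bound on $\bar\theta$. Moreover, under $\mathbb P_\pm$,*
$$S(\tilde f^\theta)=\mathbb E_\pm S(f^\theta)+O_P\big(\theta_{\max}\,\delta h^{d/2}\log n\big).\tag{D.3}$$

*Proof.* Change the law of one coefficient at a time. By (D.1),
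$$\Gamma=\sum_k\int_0^1\!\!\int\mathbb E\big[a_k\Psi(Y_k/a_k)\big]dy\,d\sigma,\qquad a_k=\delta\,\psi_k*\gamma_\sigma.$$
Here $Y_k$ is the sum of the other terms of $f^\theta_\sigma(y)$, with each coefficient drawn from $\nu_+$ or $\nu_-$. The integrand is positive, so we may keep only $\sigma\in[h/2,h]$ and $y\in C_k$. There $a_k\ge c\delta$ and $\mathbb EY_k\le m_0+\delta\bar\theta$. Jensen's inequality gives (D.2).

For (D.3), let $f,g\ge0$ on $\Omega$ have masses $m_f,m_g>0$. The function $\Phi(x+y)-\Phi(x)-\Phi(y)$ is nonnegative, concave and homogeneous of degree one. Hence
$$0\le S(f)+S(g)-S(f+g)\le\Phi(m_f+m_g)-\Phi(m_f)-\Phi(m_g)\le m_g\big(1+\log(1+m_f/m_g)\big).$$
We also have the scaling relation $S(g)=m_gS(g/m_g)-\Phi(m_g)$, with $|S(g/m_g)|\le C$.

It follows that changing one coefficient changes $S(f^\theta)$ by at most $C\theta_{\max}\delta h^d\log n$. By the Efron–Stein inequality, the standard deviation of $S(f^\theta)$ is at most $C\theta_{\max}\delta h^{d/2}\log n$. The mass of $f^\theta$ has mean $1$ and standard deviation at most $\theta_{\max}\delta h^{d/2}$. The scaling relation now gives (D.3). $\square$

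**From two priors to a lower bound.** Let $\mathsf Q_\pm$ be the law of a Poisson process of intensity $2nf^\theta$, with $\theta$ drawn from $\mathbb P_\pm$. With probability tending to one the process has at least $n$ points. Given $\theta$, a random selection of $n$ of them is an independent sample from $\tilde f^\theta$. Suppose that:

1. $\tilde f^\theta$ belongs to the class with probability tending to one;
2. the error term in (D.3) is $o_P(\Gamma)$;
3. $\mathrm{TV}(\mathsf Q_+,\mathsf Q_-)\le\frac12$.

Comparing an estimator of $S$ with the midpoint of the two values $\mathbb E_\pm S(f^\theta)$ gives a test between $\mathsf Q_+$ and $\mathsf Q_-$. Its two error probabilities sum to at least $\frac12$. So under one of the priors the estimator errs by at least $\Gamma/4$ with probability at least $\frac14-o(1)$. The minimax risk for $S$ is thus at least $c\Gamma$.

## E Proof of the Lower Bound in Proposition 2 and of Proposition 3

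Assume $d>s+2$, so that $d\ge3$. Take $f^0$ smooth with compact support in $(\frac34,1)^d$. Then $m_0\le Ch^2=o(\delta)$. For a constant $\Lambda\ge4$ and $L=\lceil2\log n\rceil$, take
$$\mathcal X=\{0,1,2\}\cup\{\Lambda j^2:1\le j\le L\}.$$

**The weights.** The function $R$ is proportional to
$$\frac1{z(z+1)(z+2)\Pi(z)},\qquad\Pi(z)=\prod_{j\le L}\Big(1+\frac z{\Lambda j^2}\Big).$$
The partial fraction coefficients at $x=0,1,2$ are $\frac12$, $-1/\Pi(-1)$ and $1/(2\Pi(-2))$. Both $\Pi(-1)$ and $\Pi(-2)$ lie in $[\frac16,1]$.

The product formula for the sine gives
$$\prod_{i\le L,\,i\ne j}|1-j^2/i^2|\ \ge\prod_{i\ge1,\,i\ne j}|1-j^2/i^2|=\tfrac12.$$
So the coefficient at $x=\Lambda j^2$ has absolute value at most $2/((x-1)(x-2))\le C/x^2$. The normalizing constant of $\nu_\pm$ therefore lies in $[\frac12,C]$. Also $\Pi(z)\le e^z$ for $z\ge0$, and $\nu_-$ gives no mass to $0$ or $2$. Uniformly in $L$ and $\Lambda$, we conclude that
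$$c\le\bar\theta\le C,\qquad R(z)\ge\frac{ce^{-z}}{(z+2)^3},\qquad\mathbb E_-|\theta-1|^{7/5}\le C\sum_j(\Lambda j^2)^{-3/5}\le C\Lambda^{-3/5}.\tag{E.1}$$
In particular, (D.2) gives $\Gamma\ge c_1\delta h$ with $c_1$ independent of $\Lambda$.

**Lower bound in Proposition 2.** Choose the largest admissible $h$ with $40\,n\delta h^d\Lambda L\le1$. Then $\delta h\asymp(n\log n)^{-(s+1)/(s+d)}$, with constants depending on $\Lambda$. We check the three conditions of Appendix D.

1. We have $\|\psi_k(\cdot+z)-\psi_k\|_1\le Ch^d(|z|/h)^s$. Hence
$$\|\tilde f^\theta(\cdot+z)-\tilde f^\theta\|_1\le C\Big(1+h^d\sum_k\theta_k\Big)|z|^s.$$
The variable $h^d\sum_k\theta_k$ has bounded mean and vanishing variance. So $\tilde f^\theta\in\mathcal N^s$ with probability tending to one, provided $M$ is large in terms of $d$.

2. Since $d\ge3$, we have $\theta_{\max}h^{d/2}\log n=o(h)$.

3. The Poisson process depends on $\theta$ only through its counts in the cells $C_k$. Given $\theta$, each count is Poisson with a mean $\lambda\le L/20$ proportional to $\theta_k$. Expand $e^{-\lambda}\lambda^j/j!$ in powers of $\lambda$, and use that the moments of order at most $L$ agree. The two mixed laws of one count then differ in total variation by at most
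$$\sum_{l>L}\frac{(L/10)^l}{l!}\le\sum_{l>L}(e/10)^l\le e^{-L}\le n^{-2}.$$
There are $O(n\log n)$ independent cells, so $\mathrm{TV}(\mathsf Q_+,\mathsf Q_-)\to0$.

This completes the proof of Proposition 2. $\square$

**Proof of Proposition 3.** Keep the same construction. Let $\hat v^n$ be the exact velocity of $\bar f$, so that $H_{\bar f}(\hat v^n)=0$. Jensen's inequality gives $\int\ell_{\hat v^n}^2\bar f\le16\,\mathbb E|\dot x_t|^4\le C$.

For every $g\in L^2(\bar f)$,
$$\mathbb E_\pm\Big(\int g\,(f^\theta-\bar f)\Big)^2\le\theta_{\max}^2\delta^2\sum_k\Big(\int g\psi_k\Big)^2\le C\theta_{\max}^2\,\delta h^d\int g^2\bar f.$$
Apply this to $g-\int g\bar f$ and use $\int f^\theta\ge\frac12$. It follows that $\tilde f^\theta$ satisfies (A.2) with $\mu=\bar f$ and $\epsilon^2=O(n^{-1}\log^3n)$. Since $d>s+2$, we have $\epsilon=o(\delta h)$.

Now subtract (3) for $\bar f$ from (3) for $\tilde f^\theta$. By (A.2), Lemma A.1 and (D.3), under $\mathbb P_\pm$,
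$$H_{\tilde f^\theta}(\hat v^n)=w\big(S(\bar f)-\mathbb E_\pm S(f^\theta)\big)+o_P(\delta h).\tag{E.2}$$
Concavity gives $S(\bar f)\ge\mathbb E_-S(f^\theta)$. So under $\mathbb P_+$ the main term of (E.2) is at least $w\Gamma\ge wc_1\delta h$.

To bound the main term under $\mathbb P_-$, put $r=7/5$. We use the elementary inequality $t\log t-t+1\le C|t-1|^r$ for $t\geq0$. We also use the inequality $\mathbb E|\sum_kZ_k|^r\le2\sum_k\mathbb E|Z_k|^r$ for independent centered variables (von Bahr & Esseen, 1965). With $a_k=\delta\psi_k*\gamma_\sigma$, we have $\bar f_\sigma\ge\bar\theta\sum_ka_k$. Together with (E.1), this gives
$$\mathbb E_-\Phi(f^\theta_\sigma)-\Phi(\bar f_\sigma)\le C\Lambda^{-3/5}\,\bar f_\sigma^{\,1-r}\sum_ka_k^r\le C\Lambda^{-3/5}\Big(\max_ka_k\Big)^{2/5}\Big(\sum_ka_k\Big)^{3/5}.$$
We have $\int\sum_ka_k\,dy\le\delta$. Since $a_k\le\delta h^dB_\sigma$, we also have $\int\max_ka_k\,dy\le C\delta\min(1,(h/\sigma)^d)$. Hölder's inequality and $2d/5>1$ now yield
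$$S(\bar f)-\mathbb E_-S(f^\theta)\le C\Lambda^{-3/5}\delta\int_0^1\min\big(1,(h/\sigma)^{2d/5}\big)d\sigma\le C_1\Lambda^{-3/5}\delta h,$$
with $C_1$ independent of $\Lambda$.

Choose $\Lambda$ so large that $4AC_1\Lambda^{-3/5}\le c_1$, and set $\varepsilon_n=2wC_1\Lambda^{-3/5}\delta h$. By (E.2), with probability tending to one, the excess loss is at most $\varepsilon_n$ under $\mathbb P_-$ and at least $A\varepsilon_n$ under $\mathbb P_+$. Since $\mathrm{TV}(\mathsf Q_+,\mathsf Q_-)\to0$, the two error probabilities of any test sum to at least $1-o(1)$. $\square$

## F Proof of the Lower Bound in Proposition 4

Since $e_p\to\infty$, the smallest exponent is attained at some $p\ge2$. By Appendix A we may assume $e_p<\frac12$, which is equivalent to
$$\frac d2>\frac p{p-1}+ps.\tag{F.1}$$
Take
$$f^0=\mathbf 1_\Omega,\qquad\mathcal X=\{0,1,\dots,p\},\qquad h\asymp n^{-p/((p-1)d+2ps)}.$$
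Then $R(z)\ge c(z+p)^{-p-1}$, so $\Psi(r)\ge cr^{1-p}$ for $r\ge1$. As $m_0\le1$, (D.2) gives
$$\Gamma\ge c\,h\delta^p\asymp n^{-e_p}.$$
We check the three conditions of Appendix D.

1. The perturbation $\delta\sum_k\theta_k\psi_k$ has $C^s$ norm at most $Cc_0$ and tends to zero uniformly. So $\tilde f^\theta\in\mathcal H^s$ for small $c_0$ and large $n$.

2. By (F.1), $d/2>1+(p-1)s$. Hence $\delta h^{d/2}\log n=o(h\delta^p)$.

3. On one cell, let $Z_\theta$ be the likelihood ratio of the Poisson process with coefficient $\theta$ against the one with coefficient $0$. Then
$$\mathbb E_0[Z_\theta Z_{\theta'}]=e^{\kappa\theta\theta'},\qquad\kappa=\frac{2n\delta^2}\beta\int\psi_k^2.$$
Our choice of $h$ gives $\kappa^p\le Cc_0^{2p}h^d$. Let $Z_\pm=\int Z_\theta\,\nu_\pm(d\theta)$. Since $Z_0=1$, we have $Z_+\ge\nu_+(\{0\})>0$. The moments of $\nu_\pm$ agree below order $p$, so the $\chi^2$ divergence on one cell is
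$$\mathbb E_0\frac{(Z_--Z_+)^2}{Z_+}\le C\sum_{l\ge p}\frac{\kappa^l}{l!}\big(\mathbb E_+\theta^l-\mathbb E_-\theta^l\big)^2\le C\kappa^p.$$
There are at most $h^{-d}$ independent cells. Therefore $\chi^2(\mathsf Q_-\|\mathsf Q_+)\le\exp(Cc_0^{2p})-1$, and $\mathrm{TV}(\mathsf Q_+,\mathsf Q_-)\le\frac12$ for small $c_0$.

The minimax risk for $S$ is thus at least $cn^{-e_p}$. The reduction in Appendix A completes the proof. $\square$
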